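# A sharp threshold for the existence of Markov blankets in stationary Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time series models define their edges one at a time, by conditioning on all the other past variables. Methods for learning these models rely on a stronger property: the parents of a variable should jointly shield it from the rest of the past. This holds for vector autoregressions of finite order. We determine which integrability conditions on the spectral density $f$ guarantee it when the lag length is unbounded. For $1\le p\le\infty$ and $0<q\le\infty$, it holds for every stationary Gaussian process with $\|f\|\in L^p$ and $\|f^{-1}\|\in L^q$ if and only if $1/p+1/q\le1$. Sufficiency is essentially classical. Beyond the threshold we construct infinite-order processes, with arbitrarily sparse graphs, that have no temporal Markov blanket. For $p<\infty$, a variable can be almost perfectly predictable from the past and yet independent of all its parents precisely when $1/p+1/(2q)>1$. We also find both thresholds for the undirected graph of a univariate series with integrable $1/f$. As a consequence, for every finite $p$ there is a weight with $w,1/w\in L^p$ for which the trigonometric system is not hereditarily complete in $L^2(w)$.

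**Keywords** Vector autoregression • Markov blanket • Gaussian graphical models • Prediction theory • Hereditary completeness

## 1 Introduction

Vector autoregressive (VAR) models serve both to forecast a multivariate time series and to describe which variables act directly on which [2]. The time series chain graph of Dahlhaus and Eichler [3] formalizes the second purpose for any stationary process. A lagged variable is a parent of a current variable when the two remain dependent given the rest of the past.

Suotsalo, Xu, Corander and Pensar [1] learn this graph with a method called PLVAR. For each variable they search for a temporal Markov blanket, that is, a minimal set of lagged variables that shields it from the others, and they identify this set with the parents. They then regress on the parents and learn the contemporaneous structure from the residuals. The identification is valid in their finite-order models. Pseudo-likelihood [4] rests on the same step from a pairwise to a local Markov property.

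A finite order is a fragile assumption, since omitting a series or adding measurement noise generally destroys it. The graph remains defined, but it is no longer clear that its parents explain the dynamics. With finitely many variables, a positive density is enough [5]. For Gaussian time series it is customary to assume a spectral density bounded above and away from zero [3, 6]. Sufficient conditions for general infinite graphs are given in [7].

In prediction theory, the matter goes back to Wiener and Masani [8], who sought to express the best predictor as an autoregressive series. Masani [9] proved convergence of that series when $f$ is bounded and $f^{-1}$ is integrable, and further sufficient conditions appear in [10, 11]. Particular summation methods for Fourier series are known to fail in weighted spaces [12, 13]. Such failures do not settle our question, because the parents shield a variable as soon as *some* sequence of their linear combinations converges to the predictor.

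The relevant notion is hereditary completeness. A complete minimal system has this property when every vector lies in the closed span of the nonzero terms of its own expansion. Abstract counterexamples are due to Markus [14], and Baranov, Belov and Borichev [15] found counterexamples among nonharmonic exponentials. A stationary process corresponds instead to the ordinary exponentials in a weighted space. To our recollection that case has been raised by Nikolski, and we know of no earlier counterexample.

This paper makes four contributions. 1) We show that $1/p+1/q\le1$ is the exact condition under which $\|f\|\in L^p$ and $\|f^{-1}\|\in L^q$ guarantee temporal Markov blankets for a Gaussian process. 2) For finite $p$ we find a second exact threshold, beyond which the parents can carry no information at all. 3) We obtain both thresholds for the undirected graph of a univariate series with integrable $1/f$. 4) We disprove hereditary completeness of the weighted trigonometric system. The positive halves of these results are standard applications of Hölder's inequality. The matching counterexamples are new.

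The rest of this section fixes the model. Section 2 describes the construction, Section 3 presents the theorems, and Section 4 discusses them. Appendix A gives pseudo-code and Appendix B contains the proofs.

### 1.1 Autoregressions of unbounded order

Integrals are taken over the unit circle, parametrized by $x\in[-\pi,\pi]$, with respect to $dx/2\pi$. A hat denotes a Fourier coefficient. Let $Y_t\in\mathbb R^d$ be a centered stationary Gaussian process with spectral density $f$, so that $E[Y_tY_{t-u}^\top]=\hat f(u)$. A row function $c=\sum_uc_ue^{iux}$ represents the variable $\sum_uc_uY_{t-u}$, whose variance is $\int cfc^*$.

For $1\le p\le\infty$ and $0<q\le\infty$, let $\mathcal G_d(p,q)$ be the class of these processes with
$$\|f\|\in L^p,\qquad\|f^{-1}\|\in L^q .$$
In this class $\log\det f$ is integrable. By [8],
$$Y_t=\sum_{l\ge0}H_l\,\epsilon_{t-l},\qquad f=H\Sigma H^*,$$
where $\epsilon_t\sim N(0,\Sigma)$ are the innovations, $\Sigma$ is positive definite, and $H(z)=\sum_lH_lz^l$ is outer with $H_0=I$. The lag matrices are defined by
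$$\Phi(z)=H(z)^{-1}=\sum_{u\ge0}\Phi_uz^u=I-\sum_{u\ge1}A_uz^u .$$
The entries of $\Phi$ lie in the Smirnov class and $f^{-1}=\Phi^*\Sigma^{-1}\Phi$. They therefore belong to the Hardy space $H^{2q}$ [16].

### 1.2 Graphical modeling

Fix a variable $Y_t^i$ and call the variables $Y_{t-u}^j$, $u\ge1$, its *candidates*. A set of candidates *shields* $Y_t^i$ if, given that set, $Y_t^i$ is independent of all the candidates. Equivalently, its closed linear span contains the best predictor of $Y_t^i$ from all the candidates.

A *temporal Markov blanket* is a minimal shielding set. A candidate is a *parent* if the other candidates do not shield $Y_t^i$. This is the definition of the directed edges in [1, 3]. The contemporaneous edges are given by the nonzero off-diagonal entries of $\Sigma^{-1}$.

For $d=1$ and $q\ge1$ we also consider the *undirected graph*. Here the candidates are all $Y_{t-u}$ with $u\ne0$, and the parents are called *neighbors*. The error of the best predictor is then represented by $f^{-1}/\int f^{-1}$ [11]. To treat the two graphs together, we put $\nu=1$ in the directed case and $\nu=2$ in the undirected case.

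## 2 Methods

### 2.1 Shielding sets and coefficients

The first step is to translate the graph into a statement about coefficients.

**Lemma 1.** *The variable $Y_{t-u}^j$ is a parent of $Y_t^i$ if and only if $A_u(i,j)\ne0$. In the undirected case, $Y_{t-u}$ is a neighbor of $Y_t$ if and only if $\widehat{1/f}(u)\neq0$. In both cases, every shielding set contains all the parents and still shields after any one non-parent is removed.*

Consequently, a Markov blanket exists if and only if the parents shield, and it then equals the parent set.

### 2.2 Bounding the prediction error

Let $d=1$. We call a function $F$ *admissible* in the following cases:

- $\nu=1$, and $F$ is an outer function in $H^1$ with real coefficients and $F(0)=1$;
- $\nu=2$, and $F$ is even and positive with $\int F=1$.

If $f=|F|^{-2/\nu}$ is integrable, it is the spectral density of a process whose prediction error is represented by $F$ and has variance one. The parents correspond to the nonzero frequencies of $F$.

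Call an even function $g\ge0$ *disjoint from* $F$ if $\hat g(k)\hat F(k)=0$ for every $k\ne0$. Let $c$ represent $Y_t$ minus a finite linear combination of parents. Then $\int cg=\int g$, and the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(Y_t\mid\text{parents})\ \ge\ \frac{(\int g)^2}{\int g^2/f}. \tag{1}$$

### 2.3 Constructing disjoint functions

All the counterexamples come from the next two results, which hold for both values of $\nu$.

**Proposition 1.** *Let $\alpha>0$, let $r,s\in[1,\infty)$ satisfy $1/r+1/s>1$, and let $r_1>r$. For every even trigonometric polynomial $g_0>1$ there is an admissible $F\in L^s$ such that $g=|F|^{-\alpha}$ is disjoint from $F$ and*
$$\int g=\int g_0,\qquad\int g^r\le C\int g_0^{r_1}.$$
*The constant $C$ does not depend on $g_0$.*

**Proposition 2.** *Let $1\le s<2$ and $R>0$. There are an admissible $F\in L^s$, with $|F|$ bounded away from zero, and a function $g$ disjoint from $F$, such that $\int g=1$ and $\int g^2|F|^{2/\nu}\le1/R$.*

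Both constructions start from $(g_0,1)$, with $g_0=1$ in Proposition 2, and add trigonometric polynomials in successive steps. They have the following freedom.

> **(P)** At each step, a bound on the number of new terms is fixed first. All the new frequencies can then be placed beyond any given bound.

The idea behind Proposition 1 is to keep $g$ and $F$ disjoint while satisfying only the inequality $g|F|^\alpha>1$. Each round turns this into a near equality on most of the circle and moves the excess to a small set.

The main step multiplies $g$ by a function whose frequencies are multiples of a large integer $M$. It multiplies $F$ by a function with no such frequencies except zero. The excess then occupies a set of relative measure $M^{-\kappa}$, on which $g$ has grown by about $M^{\kappa-1}$ and $F$ by about $M$. The rounds converge in $L^r\times L^s$ when $r(\kappa-1)<\kappa$ and $s<\kappa$. Such a $\kappa$ exists exactly when $1/r+1/s>1$.

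Moving a defect to ever smaller sets is the principle of staircase laminates in convex integration [17]. A related loss of mass in a product of martingales appears in [18], and the use of widely separated frequencies follows Riesz products and [19]. The additional difficulty here is causality: $F$ must have no zeros in the disc, since otherwise it is not a prediction error filter. Lemma 3 achieves this with an arbitrarily small loss in the exponents.

## 3 Results

### 3.1 Existence of temporal Markov blankets

**Theorem 1.** *Let $d\ge1$, $1\le p\le\infty$ and $0<q\le\infty$.*

*(a) If $1/p+1/q\le1$, then in every process of $\mathcal G_d(p,q)$ the parents of each variable form its temporal Markov blanket.*

*(b) If $1/p+1/q>1$, then for every $R>1$ there is a process in $\mathcal G_d(p,q)$ with*
$$\operatorname{Var}(Y_t^i\mid\text{parents})\ge R\operatorname{Var}(Y_t^i\mid\text{past})\quad\text{for all }i.$$
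*No variable of this process has a temporal Markov blanket.*

In case (b), no reweighting of the terms of the autoregressive series converges to the predictor, even if the weights may depend on the process. Taking $p=\infty$ shows that the exponent in Masani's condition $f^{-1}\in L^1$ cannot be lowered, whatever summation method is used.

### 3.2 Independence from the parents

**Theorem 2.** *Let $d\ge1$, $1\le p<\infty$ and $0<q\le\infty$.*

*(a) If $1/p+1/(2q)\le1$, then in every process of $\mathcal G_d(p,q)$ a variable that is independent of its parents is independent of the whole past.*

*(b) Suppose that $1/p+1/(2q)>1$, and let $\Sigma$ and $\Gamma-\Sigma$ be positive definite. There is a process in $\mathcal G_d(p,q)$ with $\operatorname{Cov}(Y_t)=\Gamma$ and innovation covariance $\Sigma$ in which the vector $Y_t$ is independent of the union of the parent sets of its components.*

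*(c) For $d=1$, one may also prescribe in (b) any positive definite sequence of autocovariances $\gamma_0,\dots,\gamma_n$, provided the innovation variance is small enough.*

*Given any $\omega(K)\ge0$ tending to infinity, the processes here and in Theorem 1(b) can be chosen so that, for all $K$, at most $\omega(K)$ of the first $K$ lags carry an edge.*

For example, take $p=1$ and any finite $q\ge1$. The past can then explain 99% of the variance while the parents explain none of it. By (c), such a process can agree in law with a given stable univariate autoregression on a window of any given length.

The failure also reaches the second stage of a two-step procedure. Given two undirected graphs on $d$ nodes, choose $\Sigma^{-1}$ with the pattern of the first and $\Gamma^{-1}$ with the pattern of the second, and scale $\Sigma$ down. Theorem 2(b) then gives the following.

**Corollary 1.** *Let $p<\infty$ and $1/p+1/(2q)>1$. For any two undirected graphs on $d$ nodes there is a process in $\mathcal G_d(p,q)$ with these properties:*

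- *its contemporaneous graph is the first graph;*
- *population regression on the true parents, up to any maximum lag, returns zero coefficients;*
- *the precision matrix of the resulting residuals has the pattern of the second graph.*

### 3.3 The undirected graph

**Theorem 3.** *Let $p,q\in[1,\infty]$.*

*(a) The neighbors of $Y_t$ form a Markov blanket in every process of $\mathcal G_1(p,q)$ if and only if $1/p+2/q\le1$.*

*(b) The class $\mathcal G_1(p,q)$ contains a process other than white noise in which $Y_t$ is independent of its neighbors if and only if $1/p+1/q>1$.*

A finite Gaussian graphical model is determined by its variances and its covariances along the edges [20]. Part (b) shows that this fails for stationary sequences. The process in (b) and white noise of the same variance have the same covariances along the edges, and both have inverse covariances that vanish off the edges.

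### 3.4 Hereditary completeness

If $w$ and $1/w$ are integrable, the exponentials $e^{ikx}$, $k\in\mathbb Z$, are complete and minimal in $L^2(w)$. Every element of $L^2(w)$ is then determined by its Fourier coefficients.

**Corollary 2.** *For every $1\le p<\infty$ there are a weight with $w,1/w\in L^p$ and a function $F\in L^2(w)$ that lies outside the closed span of $\{e^{ikx}:\hat F(k)\ne0\}$ in $L^2(w)$.*

For $p=\infty$ this is impossible, since the norm is then equivalent to the unweighted one.

## 4 Discussion

We have found the exact ranges of $L^p$ conditions under which the graph of a stationary Gaussian series provides Markov blankets. In the range of Theorem 1(a), population regression on the true parents recovers the innovations as the maximum lag grows. The two-step reasoning of [1] therefore extends to these infinite-order processes.

Outside that range, recovering the graph and finding a good sparse predictor can be incompatible goals. Neither stationarity nor sparsity prevents this. All our counterexamples have infinitely many parents, so they do not affect the finite-order consistency theorem of [1].

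Two questions remain. The theorems describe classes of spectral densities and give no criterion for an individual density outside the positive range. We also do not know whether the complete independence in Theorem 2(b) can occur with a bounded spectral density, which would require $q<1/2$.

## Appendices

## A Pseudo-code for the construction

Blocks and the potential $\Theta$ are defined in Appendix B.2. The choices below are justified in Lemma 2.

```
g ← g₀,  F ← 1
for n = 0, 1, 2, ...
    cut [0, π] into short intervals, each with a polynomial block (G, P)
        that halves the potential Θ there, up to an error of order 4⁻ⁿ
    for each interval I
        χ ← even trigonometric polynomial close to the indicator of I ∪ −I
        λ ← a large integer
        v(x) ← χ(x) exp(iλx)
        g ← g · G(v),   F ← F · P(v)
return the limits of g and F
```

## B Proofs

We first derive the theorems from the propositions, and then the propositions from Lemmas 2 and 3. The lemmas are proved last.

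### B.1 Proofs of the theorems

**Positive statements.** In the directed case let $\varphi$ be row $i$ of $\Phi$. In the undirected case let $\varphi=f^{-1}/\int f^{-1}$. Then $\varphi$ represents the prediction error of $Y_t^i$ and belongs to $L^{2q/\nu}$, where $2q/\nu\ge1$ under each of the hypotheses.

By Lemma 1, the Fejér mean $\varphi_n$ represents $Y_t^i$ minus a finite linear combination of parents. These means converge to $\varphi$ in $L^{2q/\nu}$ if $q<\infty$, and boundedly almost everywhere if $q=\infty$.

If $1/p+\nu/q\le1$, Hölder's inequality or dominated convergence gives
$$\int|\varphi_n-\varphi|^2\,\|f\|\to0.$$
The predictor thus lies in the closed span of the parents. This proves Theorem 1(a) and sufficiency in Theorem 3(a).

If $1/p+\nu/(2q)\le1$, we obtain in the same way $\int|\varphi_n-\varphi|\,\|f\|\to0$. Hence the covariance of $Y_t^i$ with the variable represented by $\varphi_n$ tends to the variance of the prediction error. If $Y_t^i$ is independent of its parents, each of these covariances equals $\operatorname{Var}(Y_t^i)$, so the predictor is zero. This proves Theorem 2(a) and necessity in Theorem 3(b).

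**Failure of shielding.** Suppose that $1/p+\nu/q>1$, and put $s=\max(1,2q/\nu)$. It is enough to treat $d=1$, since we can take independent copies.

For $p<\infty$, apply Proposition 1 with
$$\alpha=\frac{p+1}{\nu},\qquad r=\frac{2p}{p+1}<r_1<2,\qquad g_0\equiv\gamma>1 .$$
It applies because $1/r+\nu/(2q)=\frac12(1+1/p+\nu/q)>1$. For $f=|F|^{-2/\nu}$ we have $1/f\in L^q$ and $g^2/f=f^p=g^r$. Thus the process lies in $\mathcal G_1(p,q)$, and (1) gives
$$\operatorname{Var}(Y_t\mid\text{parents})\ge\gamma^{2-r_1}/C .$$
This exceeds $R$ for large $\gamma$, whereas the full prediction error has variance one.

For $p=\infty$ we have $s<2$. Proposition 2 and (1) give the same conclusion with $f$ bounded. Together with Lemma 1, this proves Theorem 1(b) and completes Theorem 3(a).

**Independence.** Suppose that $p<\infty$ and $1/p+\nu/(2q)>1$. Apply Proposition 1 with $\alpha=2/\nu$, $r=p$ and the same $s$. Now $g=f$, so the autocovariance vanishes at every parent lag, and $Y_t$ is independent of its parents. Its variance is $\int g_0>1$, so the process is not white noise. This completes Theorem 3(b).

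For Theorem 2(b), write $\Sigma=TT^\top$ and $\Gamma=T\operatorname{diag}(\gamma^{(1)},\dots,\gamma^{(d)})T^\top$, where each $\gamma^{(i)}>1$. Run the $d$ constructions with $g_0\equiv\gamma^{(i)}$, taking their steps in turn. By (P), the new frequencies of each step can be placed beyond all those used so far in any of the constructions.

Let $Z$ have the resulting processes as independent components, and put $Y=TZ$. At every positive lag, either the lag matrix or the autocovariance matrix of $Z$ is zero. The same is then true of $Y$, which proves (b).

For (c), take the autoregressive spectral density with autocovariances $\gamma_0,\dots,\gamma_n$. A Fourier partial sum of high order is a positive even trigonometric polynomial $f_0$ with the same first coefficients. Given $\sigma^2<\min f_0$, start from $g_0=f_0/\sigma^2$, place all new frequencies beyond $n$, and multiply the resulting process by $\sigma$.

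For the sparsity statement, use (P) at each step to place the new frequencies beyond a point after which $\omega$ exceeds the total number of terms, old and new. ∎

**Proof of Corollary 2.** Let $0<\varepsilon\le1$. Apply Proposition 1 with $\nu=2$, $\alpha=1$, $r=s=2-\varepsilon$ and $g_0\equiv2$, and put $w=g^\varepsilon=F^{-\varepsilon}$. Then $w,1/w\in L^{(2-\varepsilon)/\varepsilon}$, and this exponent exceeds $p$ for small $\varepsilon$.

Moreover, $F\in L^2(w)$ and $g\in L^2(1/w)$. The functional $c\mapsto\int c\,(g-2)$ is therefore continuous on $L^2(w)$. It vanishes on every $e^{ikx}$ with $\hat F(k)\ne0$, but its value at $F$ is $-1$. ∎

### B.2 Proofs of the propositions

A *block* is a pair $(G,P)$ of continuous functions on the closed unit disc with the following properties:

- $G(0)=P(0)=1$, and $\hat G(k)\hat P(k)=0$ for $k\ne0$.
- $G$ is harmonic and positive in the open disc, and $G(\bar z)=G(z)$.
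- $P$ has no zeros in the closed disc. If $\nu=1$, it is holomorphic with real coefficients. If $\nu=2$, it is harmonic and positive with $P(\bar z)=P(z)$.

In both cases $|P|^{-\alpha}$ is subharmonic for every $\alpha>0$.

**Lemma 2.** *Let $r,s\ge1$, let $\mathcal O\subset(0,\infty)^2$ be open, and let $\Theta:[0,\infty)^2\to[0,\infty)$ be upper semicontinuous. Suppose that, for some $B\ge1$, each $(a,b)\in\mathcal O$ has a block with $(aG,b|P|)\in\mathcal O$ throughout the open disc and*
$$\int\Theta(aG,b|P|)\le\tfrac12\Theta(a,b), \tag{2}$$
$$\int\big(a^r|G-1|^r+b^s|P-1|^s\big)\le B\,\Theta(a,b). \tag{3}$$
*Let $g_0$ be an even trigonometric polynomial with $(g_0,1)\in\mathcal O$ everywhere, and let $F_0=1$. Then there are trigonometric polynomials $g_n,F_n$, built by steps with property (P), such that:*

- *$F_n$ is admissible, $g_n$ is disjoint from $F_n$, and $\int g_n=\int g_0$;*
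- *$(g_n,|F_n|)\in\mathcal O$ everywhere, and $\sum_n\int\Theta(g_n,|F_n|)<\infty$;*
- *$g_n\to g$ in $L^r$ and $F_n\to F$ in $L^s$, both also almost everywhere, with*
$$\int|g-g_0|^r\le C_rB\Big(1+\int\Theta(g_0,1)\Big).$$

**Lemma 3.** *There is an absolute integer $m$ with the following property. Let $\kappa>1$, $0<\delta<\kappa-1$, and let $M$ be a sufficiently large integer. For each $0\le L\le M^{\delta/4}$ there are a function $P$ as in the definition of a block and an even continuous function $W_L$ on the circle, of period $2\pi/M$ and depending continuously on $L$, such that:*

1. *$\hat P(kM)=0$ for $k\ne0$, and $|P|\le3M$;*
2. *$W_L|P|\ge1$ on the circle, with equality for $|x|\ge M^{-\kappa}$;*
3. *$W_L\le10e^L$ everywhere, and $W_L\ge e^L$ for $|x|\le\frac12M^{-\kappa-m\delta}$;*
4. *$W_0\to1$ in measure as $M\to\infty$.*

**Common estimates.** In Proposition 2 put $r=2$ and take any $r_1>2$. In both propositions $r(s-1)<s$. After decreasing $r_1>r$ if necessary, we can choose $s<s_1<\kappa$ and $0<\delta<\kappa-1$ with
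$$r_1(\kappa-1+m\delta)<\kappa .$$
Constants $C$ below depend only on these parameters and on $\alpha$. Put
$$J(a,b)=1+a^{r_1}+b^{s_1}.$$

Take $P$ from Lemma 3. Let $G$ be the harmonic extension of an even continuous probability density of period $2\pi/M$ that satisfies
$$G\le CM^{\kappa-1+m\delta}. \tag{4}$$
By property 1, $(G,P)$ is a block. The choice of exponents gives, uniformly in $a$, $b$ and $L$ as $M\to\infty$,
$$\int_{|x|\le M^{-\kappa}}J(aG,b|P|)=o(1)\,J(a,b). \tag{5}$$
With $\tau=\max(r/r_1,s/s_1)<1$, we also have
$$\int\big(a^r|G-1|^r+b^s|P-1|^s\big)\le CM^CJ(a,b)^\tau. \tag{6}$$

**Proof of Proposition 1.** Write $\rho=ab^\alpha$ and $\Lambda=3^{r_1}$. Let $\theta$ be the continuous function that is zero on $[0,1]$, equals $\Lambda(\rho-1)$ on $[1,2]$, is linear on $[2,3]$, and equals one on $[3,\infty)$. We verify the hypotheses of Lemma 2 for
$$\mathcal O=\{\rho>1\},\qquad\Theta(a,b)=J(a,b)\,\theta(\rho).$$

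Both blocks below satisfy $\rho G\ge|P|^{-\alpha}$ on the circle. The difference $\rho G-|P|^{-\alpha}$ is superharmonic and equals $\rho-1>0$ at the origin, so it is positive in the open disc. This is the required condition $(aG,b|P|)\in\mathcal O$.

*Case $1<\rho\le2$.* Take $P=1$. Let $\rho G$ equal 3 on a symmetric arc of measure $(\rho-1)/2$ and 1 elsewhere. Then $\int G=1$, and
$$\int\Theta(aG,b)\le(3/\rho)^{r_1}J(a,b)\,\frac{\rho-1}{2}<\tfrac12\Theta(a,b).$$
Convolution with a narrow even probability kernel makes $G$ continuous and preserves the strict inequality. Since $1/\rho\le G\le3$ and $\int G=1$, we have $\int|G-1|^r\le2^r(\rho-1)$. Together with $a^r\le J$, this gives (3).

*Case $\rho>2$.* Take $M=\lceil C_1(\log\rho)^{4/\delta}\rceil$ with $C_1$ large. Properties 3 and 4 give $\int W_0^\alpha<2$. Property 3 and periodicity give
$$\int W_L^\alpha\ge\frac{e^{\alpha L}M^{1-\kappa-m\delta}}{2\pi}, \tag{7}$$
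which exceeds $\rho$ at $L=M^{\delta/4}$. Hence some $L$ has $\int W_L^\alpha=\rho$.

Let $G$ have boundary values $W_L^\alpha/\rho$. Then (7) and property 3 imply (4). By property 2, $\rho G|P|^\alpha\ge1$ on the circle, with equality for $|x|\ge M^{-\kappa}$. The integrand in (2) vanishes on the latter set. Since $\theta\le\Lambda$ everywhere and $\theta(\rho)\ge1$, estimate (5) gives (2) when $C_1$ is large. Finally, $\log\rho\le(1+\alpha)\log J$, so $M$ is at most a constant times a power of $\log J$. Thus (6) gives (3).

Lemma 2 now provides $g$ and $F$, together with the stated mean and bound. Disjointness passes to the limit. We have $g|F|^\alpha\ge1$, and Fatou's lemma gives $\int\theta(g|F|^\alpha)=0$. Hence $g=|F|^{-\alpha}$ almost everywhere.

It remains to check that $F$ is outer when $\nu=1$. We have $\int\log|F_n|=0$ and
$$\big|\log|F_n|\big|\le|F_n|+g_n/\alpha .$$
The right side converges in $L^1$, so $\int\log|F|=0=\log F(0)$. An $H^1$ function with this property is outer [16]. ∎

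**Proof of Proposition 2.** Fix $0<c<1/30$, and put
$$\mathcal O=\{a>0,\ b>c\},\qquad\Theta(a,b)=J(a,b)\,\mathbf 1\{ab\ge c,\ b\ge30c\}.$$
Where $\Theta=0$, use the block $(1,1)$. Otherwise take
$$L=\log\frac{b}{20c},\qquad M=\lceil C_1(1+L)^{4/\delta}\rceil .$$
By property 3, we can choose $G$ satisfying (4) whose boundary values vanish outside the set $\{W_L\ge e^L\}$.

Properties 2 and 3 give $b|P|\ge2c$ on the circle, and hence in the disc. For $|x|\ge M^{-\kappa}$, either $G=0$ or $b|P|=b/W_L\le20c$. In both cases $\Theta(aG,b|P|)=0$, so (5) gives (2). Since $L\le\log(1/c)+\log J$, estimate (6) gives (3) with $B=C\log^C(1/c)$.

Apply Lemma 2 with $g_0=1$. The limits are disjoint and satisfy
$$|F|\ge c,\qquad\int g=1,\qquad\int g^2\le C\log^C(1/c).$$
For $\nu=1$, the bound $|\log|F_n||\le|F_n|+\log(1/c)$ shows as before that $F$ is outer.

By the Borel–Cantelli lemma, almost every point has $\Theta(g_n,|F_n|)=0$ for all large $n$. Thus, almost everywhere, $g|F|\le c$ or $|F|\le30c$. For either value of $\nu$ this gives
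$$\int g^2|F|^{2/\nu}\le Cc\log^C(1/c),$$
which is below $1/R$ for small $c$. ∎

### B.3 Proofs of the lemmas

**Proof of Lemma 1.** Let $\widetilde Y$ be the best predictor. For each candidate $X$ we exhibit a variable $\xi_X$ that has covariance one with $X$ and zero with every other candidate.

In the directed case, put $\xi=\sum_{l=1}^u\Phi_{u-l}^\top\Sigma^{-1}\epsilon_{t-l}$. For $v\ge0$,
$$E[Y_{t-v}\xi^\top]=\sum_{l=\max(1,v)}^uH_{l-v}\Phi_{u-l}.$$
Since $H\Phi=I$, this equals $\mathbf 1\{v=u\}I$ for $v\ge1$ and $A_u$ for $v=0$. For $X=Y_{t-u}^j$ take $\xi_X=\xi^j$. As $\xi$ belongs to the past, $\operatorname{Cov}(\widetilde Y,\xi_X)=A_u(i,j)$.

In the undirected case, for $X=Y_{t-u}$ let $\xi_X$ be represented by $e^{iux}/f$. Then $\operatorname{Cov}(\widetilde Y,\xi_X)=-\widehat{1/f}(u)/\int f^{-1}$.

Whenever finite linear combinations of candidates converge to $\widetilde Y$, their coefficients of $X$ converge to $\operatorname{Cov}(\widetilde Y,\xi_X)$. If this number is nonzero, $X$ lies in every shielding set and is a parent. If it is zero, $X$ can be deleted from the combinations without changing the limit. It can then be removed from any shielding set and is not a parent. ∎

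**Proof of Lemma 2.** We describe one round, starting from polynomials $(g,F)$ with the listed properties. Put $E=\int\Theta(g,|F|)$ and fix $\varepsilon>0$. By upper semicontinuity, there is an even continuous $h\ge\Theta(g,|F|)+\varepsilon$ with $\int h\le E+2\varepsilon$.

*Choosing the blocks.* For each $x\in[0,\pi]$, take the block of the point $(a,b)=(g(x),|F(x)|)$. The left sides of (2) and (3) are strictly smaller than $h(x)/2$ and $Bh(x)$. By the reverse Fatou lemma, these strict inequalities survive small changes of $x$ and $(a,b)$, and uniformly small changes of the block.

Replace the block by $(G(tz),P(tz))$ with $t<1$ close to one, and truncate its Fourier series at a high order. This gives a polynomial block with $(aG,b|P|)\in\mathcal O$ on the closed disc. That condition is also stable under small changes of $(a,b)$.

By compactness, $[0,\pi]$ can be cut into finitely many closed intervals, on each of which one polynomial block has all these properties. It retains them if $(g,F)$ is changed uniformly by a small enough amount.

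*Inserting one block.* Let $I$ be one of the intervals together with its mirror image, and let $(G,P)$ be its block. Choose an even trigonometric polynomial $0\le\chi\le1$ that is uniformly small off $I$, and close to one on $I$ outside a set of small measure. A Fejér mean of a trapezoidal function will do. For an integer $\lambda>\deg\chi$, put
$$v(x)=\chi(x)e^{i\lambda x},\qquad g'=g\,G(v),\qquad F'=F\,P(v).$$

Both $g'$ and $F'$ are trigonometric polynomials, and $g'$ is even. The function $v$ extends to a polynomial with real coefficients that vanishes at zero and is bounded by one in the disc. For $\nu=1$, it follows that $F'$ is a real polynomial without zeros in the closed disc and that $F'(0)=1$. For $\nu=2$, it is even and positive.

The values of $(g',|F'|)$ lie in $\mathcal O$. On $I$ this follows from the choice of the block. Off $I$ it holds because the change is uniformly small.

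To locate the new frequencies, write
$$g'=g+\sum_{k\ne0}\hat G(k)\,g\chi^{|k|}e^{ik\lambda x},\qquad F'=F+\sum_{k\ne0}\hat P(k)\,F\chi^{|k|}e^{ik\lambda x}.$$
The frequencies of the $k$th terms, including the old terms with $k=0$, lie within a distance $D$ of $k\lambda$, where $D$ does not depend on $\lambda$. For $\lambda>2D$ these clusters do not overlap. The old coefficients, including the means, are then unchanged. Since $\hat G(k)\hat P(k)=0$ for $k\ne0$, the function $g'$ is disjoint from $F'$. The same description proves (P).

As $\lambda\to\infty$, the distribution of $(x,\lambda x\bmod2\pi)$ converges to the uniform distribution on the torus. Choose first $\chi$ close enough to the indicator of $I$, and then $\lambda$ large. The portmanteau theorem gives
$$\int_I\Theta(g',|F'|)<\tfrac12\int_Ih,\qquad\int_I\big(|g'-g|^r+|F'-F|^s\big)<B\int_Ih .$$

*Completing the rounds.* Insert the finitely many blocks in turn. Each insertion can be made to change the functions arbitrarily little outside its own set $I$. All the strict inequalities can therefore be preserved, with increments measured from the start of the round.

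Take $\varepsilon=4^{-n}$ in round $n$, and write $E_n=\int\Theta(g_n,|F_n|)$. Summing over the intervals gives
$$E_{n+1}\le\tfrac12E_n+4^{-n},$$
$$\int\big(|g_{n+1}-g_n|^r+|F_{n+1}-F_n|^s\big)\le B\,(E_n+2\cdot4^{-n}).$$
Hence $E_n\le2^{-n}(E_0+4)$. The increments decay geometrically in norm, which gives the stated convergence and bound. ∎

**Proof of Lemma 3.** Fix a smooth even $\beta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. For $0<\eta\le1$, put
$$\psi_\eta(z)=\int\frac{e^{ix}+z}{e^{ix}-z}\,\beta(x/\eta).$$
Its real part on the circle is $\beta(x/\eta)$. Its Taylor coefficients are real and of size $O(\eta(1+\eta k)^{-3})$. Thus $\psi_\eta(1)=1$, and on the closed disc $\psi_\eta=O(1)$ and $\psi_\eta'=O(1/\eta)$. Bounding the kernel when $|1-z|\ge2\eta$, we obtain an absolute constant $C_0$ with
$$0\le\operatorname{Re}\psi_\eta\le1,\quad|\psi_\eta(z)|\le C_0\min\Big(1,\frac{\eta}{|1-z|}\Big),\quad|\psi_\eta(z)-1|\le C_0\frac{|1-z|}{\eta}. \tag{8}$$

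Choose $m$ with $m-1\ge C_0\log16$. For $0\le j\le m$ put $\eta_j=M^{-\kappa-j\delta}$, and define
$$L_0=\log\frac M4,\qquad L_1=\dots=L_{m-1}=\frac{\log16}{m-1},\qquad L_m=L,$$
$$Q=\exp\sum_{j=0}^mL_j\psi_{\eta_j}.$$
For large $M$, all the $L_j$ are at most $M^{\delta/4}$. On the circle we have $1\le|Q|\le4Me^L$. The lower bound is attained for $|x|\ge\eta_0$ and the upper bound for $|x|\le\eta_m/2$. All error terms below are uniform in $z$ and $L$.

*The function $Q$ stays away from $-(M-1)$.* Given $z$ in the closed disc, let $i$ be the least index with $|1-z|>\eta_iM^{-\delta/2}$, and let $i=m$ if there is none. By (8), $\psi_{\eta_j}(z)=1+O(M^{-\delta/2})$ for $j<i$ and $\psi_{\eta_j}(z)=O(M^{-\delta/2})$ for $j>i$. Therefore
$$\log Q(z)=\sum_{j<i}L_j+L_i\psi_{\eta_i}(z)+o(1).$$
For large $M$ there are three possibilities:

- If $i=0$, then $|Q(z)|\le(1+o(1))M/4\le(M-1)/3$.
- If $0<i<m$, then $|\arg Q(z)|\le1+o(1)$, so $\operatorname{Re}Q(z)\ge0$.
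- If $i=m$, then $|Q(z)|\ge(1-o(1))\,4M\ge3(M-1)$.

In each case,
$$|Q(z)+M-1|\ge\tfrac12\big(|Q(z)|+M-1\big). \tag{9}$$

*Averaging over rotations.* First let $\nu=1$, and put
$$V(z)=\frac1M\sum_{\zeta^M=1}Q(\zeta z).$$
Among the points $\zeta z$, let $z_*$ be one with argument in $[-\pi/M,\pi/M]$. The other $M-1$ points are at distance at least $\sin(\pi/M)$ from 1. At those points, (8) gives $\log Q=O(M^{\delta/4+1-\kappa})=o(1)$. Hence
$$MV(z)=Q(z_*)+M-1+o(M). \tag{10}$$
With (9), this shows that throughout the closed disc
$$\frac13\Big(1+\frac{|Q(z_*)|}M\Big)\le|V(z)|\le2\Big(1+\frac{|Q(z_*)|}M\Big). \tag{11}$$

Define $P=Q/V$ and $W_L=|V|$. By (11), $P$ is holomorphic and has no zeros. It has real coefficients, $P(0)=1$ and $|P|\le3M$. Its average over the $M$ rotations is identically one, which means that $\hat P(kM)=0$ for $k\ne0$. This is property 1.

Property 2 holds because $W_L|P|=|Q|$. Property 3 follows from (11) and the boundary values of $|Q|$. Finally, $|Q(z_*)|=1$ on the circle outside a set of measure at most $M^{1-\kappa}$, so (10) gives property 4.

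For $\nu=2$, let $W_L$ be the average of $|Q|$ over the $M$ rotations of the circle, and let $P$ be the harmonic extension of $|Q|/W_L$. Then $W_L=(|Q(z_*)|+M-1)/M$, so (11) holds on the circle with $W_L$ in place of $|V|$. The four properties follow in the same way. ∎
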